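# Class Prior Estimation with Biased Positives when the Kernels Overlap and Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled positives often over-represent some subpopulations of the positive class. Jain et al. (2020) modeled this by writing the biased and the true positive distributions as mixtures of the same $K$ kernels, and they identified the class prior when the kernels are known and have disjoint supports. We study kernels that are unknown and overlap. For Gaussian kernels with known covariance, recovering the kernels can take exponentially many examples in $K$. We show that polynomially many suffice for the class prior. We first find the exact irreducibility condition for overlapping kernels. We then prove that any mixture that fits the biased density, however wrong its kernels, can be reweighted to approximate the true positive density if negative weights are allowed. This yields an estimator with error $\varepsilon$ from $\tilde O(K^5d/\varepsilon^8)$ labeled examples in dimension $d$. It needs no separation between kernels and no model for the negatives beyond an anchor condition. Finally, we prove that the exponent 8 is optimal and locate a phase transition. With $n$ labeled examples, the minimax error is $n^{-1/4+o(1)}$ for $2\le K\ll\log n$ and $n^{-1/8+o(1)}$ for $\log n\ll K\le n^{o(1)}$.

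## Introduction

In positive-unlabeled learning, the fraction of positives in the unlabeled data is needed both to calibrate a classifier and to evaluate it (Elkan and Noto 2008; Jain et al. 2016). When the labeled positives are representative, this class prior is identified under an irreducibility condition (Blanchard, Lee, and Scott 2010). If some region is free of negatives, it can also be estimated at a nearly parametric rate (Scott 2015).

Labeled positives are seldom representative. Jain et al. (2020) proposed that the positive class consists of subpopulations, called kernels, which enter the labeled sample in the wrong proportions. Their theory takes the kernels to be known and disjoint. Their algorithm obtains them by clustering, and they remark that its accuracy depends on how well the true positive density is approximated by a convex combination of the clusters found. This leaves the central question open: can the bias be corrected when the kernels found are not the true ones?

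Other work does not answer it. Clustering remains a practical remedy for biased positives (Kumar and Lambert 2024; Furmańczyk and Paczutkowski 2026). Identifiability has been studied when selection depends on designated attributes (Bekker, Robberechts, and Davis 2019), when the classes are separable or selection is tied to the posterior (Gerych et al. 2022), and when both classes follow parametric density ratio models (Liu et al. 2025). The closest work is that of Garg, Balakrishnan, and Lipton (2022). They allow overlapping subpopulations and give finite-sample bounds, but each labeled example must reveal its subpopulation.

Without such labels, one could try to estimate the kernels first. For Gaussian kernels this can require exponentially many examples in $K$ (Moitra and Valiant 2010). Even with known variance in one dimension, the optimal rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn 2018; Doss et al. 2023).

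We show that the class prior escapes this barrier, and we determine the price of not knowing the kernels. For Gaussian kernels, with $n$ labeled and $n$ unlabeled examples and $K,d=n^{o(1)}$, the minimax error is as follows.

| Kernels | Error in the class prior |
|---|---|
| known | at most $n^{-1/2+o(1)}$ |
| unknown, $2\le K=o(\log n)$ | $n^{-1/4+o(1)}$ |
| unknown, $K/\log n\to\infty$ | $n^{-1/8+o(1)}$ |

Our estimator fits a mixture to the labeled sample and then uses the fitted kernels, which may all be wrong. Only the quality of the density fit matters. To our knowledge, these are the first finite-sample guarantees and minimax rates for the class prior under mixing bias with unknown, overlapping kernels.

The Background section fixes notation and lists the published tools we use. The Theoretical Framework treats identifiability and the reweighting of wrong kernels. The Estimation Algorithm section gives the upper bounds, and Lower Bounds and Minimax Rates shows that they are sharp. Supporting lemmas are in the Appendix.

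## Background

Let $f_1$ and $f_0$ be the densities of the positive and negative classes on $\mathbb R^d$, and let
$$f=\alpha f_1+(1-\alpha)f_0,\qquad \alpha\in(0,1).$$
We observe an i.i.d. sample $\mathbb M$ of size $m$ from $f$, and an independent i.i.d. sample $\mathbb C$ of size $n$ from a biased positive density $f_1'$. We write $\langle u,v\rangle=\int uv$ and let $\varphi$ be the standard normal density. The letters $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

When $f_1'=f_1$, the largest class prior compatible with the data is
$$\inf\{\langle g,f\rangle:\ g\ge0\text{ bounded},\ \langle g,f_1\rangle=1\}\tag{1}$$
(Blanchard, Lee, and Scott 2010). It equals $\alpha$ if $f_0$ vanishes on an *anchor* set of positive $f_1$-probability. Scott (2015) searches for such a set in a class of finite VC dimension.

### Published Tools

**Density estimation** (Ashtiani et al. 2020). A mixture of $K$ axis-aligned Gaussians in $\mathbb R^d$ can be learned to $L^1$ error $\delta$, with probability $1-\eta$, from $(Kd/\delta^2)\operatorname{polylog}(Kd/(\delta\eta))$ examples. No separation or boundedness is required.

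**Uniform convergence** (van der Vaart and Wellner 1996, Sections 2.6 and 2.14, with the bounded differences inequality). Suppose a class of $[0,1]$-valued functions has $L^2(Q)$ covering numbers at most $(C/t)^V$ for every distribution $Q$ and radius $t\in(0,1)$. Then, with probability $1-\eta$, all its empirical means over $m$ examples are within $O\big(\sqrt{(V+\log(1/\eta))/m}\big)$ of their expectations. Indicators of a class of VC dimension $D$ have $V=O(D)$. A fixed monotone function composed with a $K$-dimensional space of functions has $V=O(K)$. We assume the usual measurability conditions.

**Two-point method** (Tsybakov 2009, Chapter 2). If the laws of the data under two models are within total variation distance $1/2$, then every estimator of a real parameter has, in one of the models, expected absolute error at least a quarter of the difference between the two parameter values. Also, the total variation distance between samples of size $n$ from $p$ and $q$ is at most $\sqrt{nH^2(p,q)}$, where $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

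## Theoretical Framework

### Assumptions

We keep the "**mixing bias**" assumption of Jain et al. (2020). For some densities $\Phi=\{\phi_i\}_{i=1}^K$,
$$f_1'=\sum_{i=1}^Kr_i\phi_i,\qquad f_1=\sum_{i=1}^K\gamma_i\phi_i,\tag{2}$$
where $r$ and $\gamma$ are probability vectors with positive entries. Kernels may repeat, so $K$ is only an upper bound on their number. The largest class prior compatible with $f$ and $\Phi$ is
$$\alpha^*=\max\Big\{\sum_ic_i:\ c_i\ge0,\ \sum_ic_i\phi_i\le f\ \text{a.e.}\Big\}.$$

Jain et al. prove that $\alpha=\alpha^*$ when the kernels have disjoint supports and $f_0$ is *$\phi$-irreducible*, meaning that $f_0\ge a\phi_i$ a.e. fails for every $i$ and every $a>0$. We drop disjointness. Call a bounded function $g\ge0$ *balanced* if $\langle g,\phi_i\rangle=1$ for all $i$. The "**joint irreducibility**" assumption is
$$\inf\{\langle g,f_0\rangle:\ g\text{ balanced}\}=0.\tag{3}$$

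For estimation we make three quantitative assumptions.

1. "**Gaussian kernels**": $\phi_i(x)=\varphi(x-\theta_i)$ for arbitrary unknown centers $\theta_i\in\mathbb R^d$. Any known common covariance reduces to this case.
2. "**Bounded bias**": $\sum_i\gamma_i^2/r_i\le\rho^2$.
3. "**Balanced anchor**": $f_0$ vanishes on an unknown set $A$ from a given class $\mathcal A$ of VC dimension $D$, and some balanced $g$ satisfies $g\le B\mathbb 1_A$.

Here $K$ and $\rho,B\ge1$ are given. The function $g$ need only be measurable, and $f_0$ is arbitrary outside $A$.

The third assumption is the quantitative form of (3). For $K=1$ it is the usual anchor assumption with probability at least $1/B$. For general $K$, it holds if $A$ has a subset of probability $1/B$ under every kernel.

It also covers separated clusters that have one anchor each. Suppose $A$ contains disjoint sets $E_1,\dots,E_K$ such that $P_{ij}=\int_{E_j}\phi_i$ satisfies $P_{ii}\ge1/B\ge\sum_{j\ne i}P_{ij}$. The map $b_i\mapsto(1-\sum_{j\ne i}P_{ij}b_j)/P_{ii}$ sends $[0,B]^K$ into itself. At a fixed point, $\sum_jb_j\mathbb 1_{E_j}$ is balanced.

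### Identifiability

Joint irreducibility is exactly the condition under which the largest compatible prior is the true one.

**Theorem 1.** *Assume (2), with arbitrary kernels.*

1. *$\alpha=\alpha^*$ if and only if joint irreducibility holds.*
2. *Joint irreducibility implies $\phi$-irreducibility. The two are equivalent when the kernels have disjoint supports.*
3. *For two Gaussian kernels with distinct centers, however far apart, $\phi$-irreducibility does not identify $\alpha$.*

*Proof.*

- **Statement 1.** Clearly $\alpha\le\alpha^*$. If $\sum_ic_i\phi_i\le f$ and $g$ is balanced, then
$$\sum_ic_i\le\langle g,f\rangle=\alpha+(1-\alpha)\langle g,f_0\rangle.$$
Hence (3) gives $\alpha^*\le\alpha$.

  Conversely, suppose the infimum in (3) is $\kappa>0$. Put $b(g)=(\langle g,\phi_i\rangle)_{i\le K}$. On the convex cone $\{b(g):g\ge0\text{ bounded}\}$ define
$$J(b)=\inf\{\langle g,f_0\rangle:\ g\ge0\text{ bounded},\ b(g)=b\}.$$
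This function is finite, convex and positively homogeneous. Every $g$ with $\|g-1\|_\infty\le1$ is nonnegative, so $\mathbf 1=b(1)$ lies in the relative interior of the cone. Thus $J$ has a subgradient $\lambda$ at $\mathbf 1$.

  The subgradient inequality at $\mathbf 0$ and at $2\cdot\mathbf 1$ gives $\sum_i\lambda_i=\kappa$, and therefore $J(b)\ge\lambda\cdot b$ on the cone. So $\langle g,f_0\rangle\ge\langle g,\sum_i\lambda_i\phi_i\rangle$ for every bounded $g\ge0$, which means $f_0\ge\sum_i\lambda_i\phi_i$ a.e. For small $t\in(0,1)$, the numbers $c_i=\alpha\gamma_i+t(1-\alpha)\lambda_i$ are nonnegative and satisfy $\sum_ic_i\phi_i\le f$. Their sum exceeds $\alpha$.

- **Statement 2.** If $f_0\ge a\phi_i$, then $\langle g,f_0\rangle\ge a$ for every balanced $g$. Conversely, $\phi$-irreducibility gives, for each $t>0$, sets $E_i\subseteq\{\phi_i>0\}$ of positive measure on which $f_0\le t\phi_i$. If the supports are disjoint, $g=\sum_i\mathbb 1_{E_i}/\int_{E_i}\phi_i$ is balanced and $\langle g,f_0\rangle\le Kt$.

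- **Statement 3.** Let $v=(2\phi_1+\phi_2)/10$ and $v'=(\phi_1+3\phi_2)/10$. Let $f$ be $\max(v,v')$ plus the multiple of the indicator of the unit ball that makes it a density. The sets $\{v>v'\}$ and $\{v<v'\}$ are half-spaces, so $f-v$ and $f-v'$ each vanish on a set of positive measure. Both remainders are therefore $\phi$-irreducible, and the corresponding priors are $0.3$ and $0.4$. □

Garg, Balakrishnan, and Lipton (2022) give a related counterexample and two sufficient conditions on finite spaces. Each of their sufficient conditions implies (3).

A finite Gaussian mixture determines its kernels (Yakowitz and Spragins 1968). With Gaussian kernels, therefore, $f$ and $f_1'$ determine $\alpha$ under (3). This argument passes through the recovery of $\Phi$, which is exponentially unstable. We now replace it by a stable one.

### Reweighting the Wrong Kernels

Let $\hat f=\sum_j\hat r_j\hat\phi_j$, with $\hat r_j>0$, be any mixture of at most $K$ Gaussian kernels. Put
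$$\delta=\|\hat f-f_1'\|_1,\qquad \Delta=\min\big\{2\sqrt K\,\delta^{1/4},\ 64^K\delta^{1/2}\big\}.\tag{4}$$
For a bounded function $u$, define
$$\|u\|_\Phi^2=\sum_ir_i\langle u,\phi_i\rangle^2,\qquad \|u\|_{\hat\Phi}^2=\sum_j\hat r_j\langle u,\hat\phi_j\rangle^2.$$
Bounded bias and the Cauchy–Schwarz inequality give
$$|\langle u,f_1\rangle|\le\rho\|u\|_\Phi.\tag{5}$$

**Theorem 2.** *Assume mixing bias, Gaussian kernels and bounded bias.*

1. *For every bounded $u$, $\ \big|\|u\|_\Phi-\|u\|_{\hat\Phi}\big|\le\Delta\|u\|_\infty$.*
2. *There are real weights $\hat\gamma_j$ with $\sum_j\hat\gamma_j^2/\hat r_j\le\rho^2$ such that $\|f_1-\sum_j\hat\gamma_j\hat\phi_j\|_1\le\rho\Delta$.*
3. *Convex weights do not suffice. For every $K\ge2$ there is an example with $d=1$, $\rho^2=K$ and $\delta\le8\cdot4^{-K}$ in which every convex combination of the $\hat\phi_j$ is at $L^1$ distance at least $c/K$ from $f_1$.*

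The proof views $\|u\|_\Phi^2$ as the mean of $u(X)u(X')$ for two draws from the same random kernel. Such replicates are a known tool when they are observed (Vandermeulen and Scott 2019; Duchi, Hashimoto, and Namkoong 2023). We do not observe them, so we show that their law depends stably on the law of a single draw.

*Proof.*

- **Statement 1.** Let $\mu$ be the signed measure with mass $r_i$ at each true center and mass $-\hat r_j$ at each fitted center. Let $\mu_t$ be the density of $\mu*N(0,tI)$, so that $\|\mu_1\|_1=\delta$. Then
$$\|u\|_\Phi^2-\|u\|_{\hat\Phi}^2=\iint u(x)u(x')\int\varphi(x-\theta)\varphi(x'-\theta)\,d\mu(\theta)\,dx\,dx'.$$
The inner integral is $\mu_{1/2}\big(\frac{x+x'}2\big)$ times the $N(0,2I)$ density at $x-x'$. The change of variables to $\big(\frac{x+x'}2,\,x-x'\big)$ preserves volume. Hence the left side is at most $\|u\|_\infty^2\|\mu_{1/2}\|_1$ in absolute value.

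  The measure $\mu$ has at most $2K$ atoms, whose absolute masses sum to at most 2. Lemmas 2 and 3 (Appendix) give
$$\|\mu_{1/2}\|_1\le\min\{4K\sqrt\delta,\ 64^{2K}\delta\}=\Delta^2.$$
Finally, $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$.

- **Statement 2.** The admissible combinations form a compact convex subset of $L^1$ with support function $u\mapsto\rho\|u\|_{\hat\Phi}$. By the Hahn–Banach theorem, the distance from $f_1$ to this set is
$$\sup_{\|u\|_\infty\le1}\big\{\langle u,f_1\rangle-\rho\|u\|_{\hat\Phi}\big\}.$$
By (5) and Statement 1, this is at most $\rho\Delta$.

- **Statement 3.** Let $N=2K-2$ and $h=N^{-1/2}$. For $0\le j\le N$, give the center $(j-N/2)h$ the weight $2^{1-N}\binom Nj$. The indices with the parity of $N/2$ define $f_1'$, and the others define $\hat f$. Their difference is $\pm2^{1-N}$ times an $N$th finite difference of $\varphi$ with step $h$. Since $\|\varphi^{(N)}\|_1\le\sqrt{N!}$, we get $\delta\le2^{1-N}h^N\sqrt{N!}\le8\cdot4^{-K}$.

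  Let $f_1=(1-t)\varphi+tf_1'$. The center $0$ has weight at least $1/K$ in $f_1'$, so by convexity $\sum_i\gamma_i^2/r_i\le K$. The probability of $[-1,1]$ under $N(\theta,1)$ decreases in $|\theta|$ and has negative second derivative at $0$. All fitted centers have $|\theta|\ge h$, so every convex combination of them gives this interval at least $ch^2$ less probability than $\varphi$ does. Take $t>0$ small enough. □

The example in Statement 3 also shows that the centers cannot be located to within $c/\sqrt K$ from fewer than $c\,4^K$ examples. Yet in that example, signed weights reproduce $f_1$ with error exponentially small in $K$.

## Estimation Algorithm

Theorem 1 suggests minimizing $\langle g,f\rangle$ over balanced $g$, in analogy with (1). Balance cannot be checked without $\Phi$. By Theorem 2, however, the imbalance $\|g-1\|_\Phi$ can be measured on the fitted kernels, and by (5) it bounds the resulting bias. We therefore add it as a penalty, in the spirit of minimax balancing weights (Hirshberg and Wager 2021).

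Let $\hat\pi_j=\hat r_j\hat\phi_j/\hat f$ be the fitted soft cluster assignments, and let $\sigma(t)=1/(1+e^{-t})$. For $A\in\mathcal A$ and a real vector $\lambda$, put
$$g_{A,\lambda}(x)=B\,\mathbb 1_A(x)\,\sigma\big(\lambda\cdot\hat\pi(x)\big).$$
The estimator is
$$\hat\alpha=\min\Big\{1,\ \inf_{A,\lambda}\Big[\frac1m\sum_{x\in\mathbb M}g_{A,\lambda}(x)+\rho\,\|g_{A,\lambda}-1\|_{\hat\Phi}\Big]\Big\}.\tag{6}$$

**Theorem 3.** *Assume mixing bias, Gaussian kernels and bounded bias. Let $\hat f$ be any mixture of at most $K$ Gaussian kernels computed from $\mathbb C$, let $\Delta$ be as in (4), and put*
$$\varepsilon_m=CB\sqrt{\frac{D+K+\log(1/\eta)}m}.$$
*With probability at least $1-\eta$, the following statements hold.*

1. *Whatever $f_0$ is, $\ \alpha\le\hat\alpha+\rho B\Delta+\varepsilon_m$.*
2. *For every $A\in\mathcal A$ and every measurable $g$ with $0\le g\le B\mathbb 1_A$,*
$$\hat\alpha\le\alpha+B\int_Af_0+2\rho\|g-1\|_\Phi+3\rho B\Delta+\varepsilon_m.$$
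3. *Under the balanced anchor assumption, $\ |\hat\alpha-\alpha|\le3\rho B\Delta+\varepsilon_m$.*

*Proof.* Condition on $\mathbb C$, which fixes $\hat\pi$. The functions $g_{A,\lambda}/B$ are products from two $[0,1]$-valued classes with $V=O(D)$ and $V=O(K)$. Products of covers are covers of twice the radius, so $V=O(D+K)$. With probability $1-\eta$, every empirical mean in (6) is therefore within $\varepsilon_m$ of $\langle g_{A,\lambda},f\rangle$. We work on this event.

For every $g$ with values in $[0,B]$, inequality (5) and Theorem 2 give
$$|\langle g,f_1\rangle-1|\le\rho\|g-1\|_\Phi\le\rho\|g-1\|_{\hat\Phi}+\rho B\Delta.\tag{7}$$

- **Statement 1.** For $g=g_{A,\lambda}$, (7) yields
$$\langle g,f\rangle\ge\alpha\langle g,f_1\rangle\ge\alpha-\rho\|g-1\|_{\hat\Phi}-\rho B\Delta.$$
So every bracket in (6) is at least $\alpha-\rho B\Delta-\varepsilon_m$.

- **Statement 2.** We first show that $g$ can be imitated by some $g_{A,\lambda}$. Define
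$$\Psi(\lambda)=\int_A\Big[B\log\big(1+e^{\lambda\cdot\hat\pi}\big)-g\,\lambda\cdot\hat\pi\Big]\hat f.$$
The integrand is nonnegative because $0\le g\le B$. The partial derivatives are
$$\partial_j\Psi(\lambda)=\hat r_j\langle g_{A,\lambda}-g,\hat\phi_j\rangle.$$
For $t>0$, let $\lambda_t$ minimize $\Psi(\lambda)+t|\lambda|^2$. Then $t|\lambda_t|^2\le\Psi(0)$, so $|\nabla\Psi(\lambda_t)|=2t|\lambda_t|\to0$ as $t\to0$. Writing $g_t=g_{A,\lambda_t}$, we obtain
$$\|g_t-1\|_{\hat\Phi}\to\|g-1\|_{\hat\Phi}\le\|g-1\|_\Phi+B\Delta.$$
By (7) and $g_t\le B\mathbb 1_A$, the bracket in (6) at $g_t$ is at most
$$\alpha+B\int_Af_0+2\rho\|g_t-1\|_{\hat\Phi}+\rho B\Delta+\varepsilon_m.$$
Now let $t\to0$.

- **Statement 3.** For a balanced anchor, $\int_Af_0=0$ and $\|g-1\|_\Phi=0$. Combine Statements 1 and 2. □

Statement 1 is an upper confidence bound that requires no irreducibility. Statement 2 covers anchors that are only approximately pure or approximately balanced.

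**Algorithm 1** Class prior estimation with unknown, overlapping kernels.

```
Require: samples M and C, bounds K, rho and B, anchor class
Ensure:  estimate of alpha
    // Fit the labeled density. The centers need not be correct.
    (weights, kernels) <- fitGaussianMixture(C, K)
    // Use soft assignments in place of a partition.
    pi <- softAssignments(weights, kernels)
    // Trade unlabeled mass against imbalance, as in Equation 6.
    score(A, lambda) := mean of g[A, lambda] over M
                        + rho * imbalance(g[A, lambda], weights, kernels)
    return min(1, infimum of score over A and lambda)
```

### Fitting the Mixture

Apply the estimator of Ashtiani et al. (2020) to $\mathbb C$. Let $\hat f$ be a mixture of at most $K$ Gaussian kernels that is closest to its output in $L^1$, up to an additive $1/n$. By the triangle inequality, $\delta=\tilde O(\sqrt{Kd/n})$ with probability $1-\eta$. Under the three quantitative assumptions, Theorem 3 then gives, with probability $1-2\eta$,
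$$|\hat\alpha-\alpha|\le\rho B\cdot\tilde O\Big(\min\Big\{\Big(\frac{K^5d}n\Big)^{1/8},\ 64^K\Big(\frac{Kd}n\Big)^{1/4}\Big\}\Big)+\varepsilon_m.\tag{8}$$
In particular, error $\varepsilon$ is achieved with
$$n=\tilde O\big(K^5d\,(\rho B/\varepsilon)^8\big),\qquad m=O\big(B^2(D+K+\log(1/\eta))/\varepsilon^2\big).$$
These bounds do not depend on the distances between the centers, on their norms, or on the smallest mixing weight. If the kernels and labeled weights are known, we may take $\hat f=f_1'$, and the error is at most $\varepsilon_m$. If only the kernels are known, replacing $r$ by the uniform vector and $\rho$ by $\sqrt K$ gives the same bound.

## Lower Bounds and Minimax Rates

Both exponents in (8) are optimal, and the covariance cannot be left unknown. Call a problem *admissible* if it satisfies mixing bias and the three quantitative assumptions. We say that an error $\varepsilon$ is *unavoidable* if, for some class $\mathcal A$ consisting of two sets, every estimator has $\mathbb E|\hat\alpha-\alpha|\ge\varepsilon$ on some admissible problem.

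**Theorem 4.** *Let $d=1$, $\rho=2$, $n\ge2$ and $m\ge1$.*

1. *If $K\ge2$ and $B=20$, an error of $cn^{-1/4}$ is unavoidable.*
2. *If $S\ge2$, $K\ge CS\log(nm)$ and $B=20$, an error of $cn^{-(1+S^{-2})^2/8}$ is unavoidable.*
3. *Suppose the common variance of the kernels is only known to be 1 or 2. If $K\ge C\log(nm)$ and $B\ge C\sqrt{\log n}$, an error of $c$ is unavoidable.*

*Proof.* In each case we build two models, indexed by $-$ and $+$. We specify labeled densities $p_\pm$, positive parts $v_\pm=\alpha_\pm f_{1,\pm}$, sets $A_\pm$ and an interval $I$. Lemma 4 (Appendix) then supplies the negative densities and the error bound $|\alpha_+-\alpha_-|/4$. Each set $A_\pm$ will have the same probability under all kernels of its own model, so its normalized indicator is balanced.

**Statement 1.** Let $t=c_0n^{-1/4}$ with $c_0$ small, and let $I=\mathbb R$. Put
$$p_-=\varphi,\qquad v_-=\tfrac14\big(1-\tfrac t2\big)\varphi,$$
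$$p_+=\tfrac12\varphi(\cdot-t)+\tfrac12\varphi(\cdot+t),\qquad v_+=\tfrac3{16}\varphi(\cdot-t)+\tfrac1{16}\varphi(\cdot+t).$$
The values of $\sum_i\gamma_i^2/r_i$ are $1$ and $5/4$. On $[-3,3]$,
$$4(v_+-v_-)/\varphi=\tfrac t2(x+1)+O(t^2).$$
Thus $v_+>v_-$ on $A_+=[-\frac12,\frac12]$, and $v_->v_+$ on $A_-=[-3,-\frac32]$. The set $A_+$ is symmetric, and both sets have probability above $1/20$ under their kernels. Finally,
$$H^2(p_+,p_-)\le\int p_+^2/\varphi-1=\cosh(t^2)-1\le t^4,$$
and $\alpha_+-\alpha_-=t/8$. Lemma 4 applies.

**Common construction for Statements 2 and 3.** For $S\ge1$, let $\beta=S^2/(1+S^2)$ and let $p$ be the $N(0,1+S^2)$ density. Let $\zeta=c_0/\sqrt n$, where $c_0$ is a sufficiently small absolute constant. Define $\omega$, $h$, $T$ and $I$ by
$$e^{-\beta\omega^2/2}=\zeta,\qquad h=\pi/\omega,\qquad T=2S\sqrt{\log(m/\zeta^2)},\qquad I=[-T,T].$$
Then $\int_{I^c}p\le2\zeta^2/m$ and $e^{-T^2/4}\le\zeta$. Also, $h\to0$ uniformly as $c_0\to0$. The set $h\mathbb Z\cap[-2T,2T]$ has $O(T\omega)\le CS\log(nm)$ points.

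Let $\Lambda_{\ell,\xi}$ be the lattice sums of Lemma 5, and put $U=\Lambda_{2h,0}$ and $V=\Lambda_{h,0}$. These are positive combinations of kernels centered on $2h\mathbb Z$ and $h\mathbb Z$, respectively. For $x\in I$ and $|\xi|\le\omega$, that lemma gives
$$U=p\,(1+O(\zeta)),\qquad V=p\,(1+O(\zeta)),\qquad \Lambda_{h,\xi}=p\,\big(e^{-\beta\xi^2/2+i\beta\xi x}+O(\zeta)\big).\tag{9}$$
All three functions are bounded by $2p$ everywhere. Hence $\int U$ and $\int V$ are $1+O(\zeta)$. Any two of the densities $U/\int U$, $V/\int V$ and $p$ have $H^2=O(\zeta^2)\le1/(16n)$.

The functions $v_\pm$ below are $O(p)$ and have mass below $1/3$. Thus $m\int_{I^c}|v_+-v_-|=O(\zeta^2)\le1/4$. It remains to check the bias, the anchors and the gap between the priors.

**Statement 2.** Let $\xi=\omega/(2\beta)$ and $\tau=e^{-\beta\xi^2/2}=\zeta^{1/(4\beta^2)}$. Since $4/5\le\beta<1$, we have $\zeta^{1/2}\le\tau\le\zeta^{1/4}$. Put
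$$p_-=\frac U{\int U},\qquad v_-=\tfrac14(1-0.45\tau)\,U,$$
$$p_+=\frac V{\int V},\qquad v_+=\tfrac14\big(V+\tfrac12\operatorname{Im}\Lambda_{h,\xi}\big).$$
By symmetry, $\operatorname{Im}\Lambda_{h,\xi}$ integrates to zero. So $\gamma_i/r_i$ equals $1$ in the first model and $1+\frac12\sin(\xi\theta_i)$ in the second, and the bias is bounded with $\rho=2$. By (9), on $I$,
$$v_+-v_-=\frac{\tau p}8\Big(\sin\frac{\pi x}{2h}+0.9+O(\tau)\Big).$$
Define
$$A_+=\tfrac h2+h\mathbb Z+[-\tfrac h8,\tfrac h8],\qquad A_-=-h+4h\mathbb Z+[-\tfrac h8,\tfrac h8].$$
On $A_+$ the sine is at least $-\sin(5\pi/16)>-0.84$. On $A_-$ it is at most $-\cos(\pi/16)<-0.98$. Hence $v_+>v_-$ on $A_+\cap I$, and $v_->v_+$ on $A_-\cap I$.

The set $A_+$ has period $h$, so it has the same probability under all kernels centered on $h\mathbb Z$. The set $A_-$ is invariant under $x\mapsto x+4h$ and $x\mapsto-2h-x$. These maps act transitively on $2h\mathbb Z$, so $A_-$ has the same probability under all kernels centered there. The two probabilities tend to $1/4$ and $1/16$ as $h\to0$, so $B=20$ suffices. Finally,
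$$\alpha_+-\alpha_-=\tfrac{0.45}4\tau+O(\tau^2)\ge cn^{-1/(8\beta^2)},$$
and $1/\beta=1+S^{-2}$.

**Statement 3.** Take $S=1$ and round $\omega$ up to an integer, keeping $h=\pi/\omega$. This preserves (9) and ensures $4\pi\mathbb Z\subseteq h\mathbb Z$. The first model has the single kernel $p$, of variance 2. Put
$$p_-=p,\qquad v_-=\tfrac14\big(1-\tfrac12e^{-1/4}\cos\tfrac{5h}{32}\big)p,$$
$$p_+=\frac V{\int V},\qquad v_+=\tfrac14\big(V-\tfrac12\operatorname{Re}\Lambda_{h,1}\big).$$
In the second model $\gamma_i/r_i\le3$, so the bias is bounded with $\rho=2$. By (9), on $I$,
$$v_+-v_-=\frac{e^{-1/4}p}8\Big(\cos\frac{5h}{32}-\cos\frac x2+O(\zeta)\Big).$$
Keep $A_+$ as above and let $A_-=[-h/4,h/4]$. Points of $A_+$ are at distance at least $3h/8$ from $4\pi\mathbb Z$. So the difference of cosines is at least $ch^2$ on $A_+$ and at most $-ch^2$ on $A_-$. Since $\zeta/h^2\to0$ as $c_0\to0$, the signs are as required.

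The set $A_-$ has $p$-probability at least $ch$, so $B=O(\sqrt{\log n})$ suffices. As $c_0\to0$, the gap $\alpha_+-\alpha_-$ tends uniformly to $(e^{-1/4}-e^{-1/2})/8>0$. □

We can now state the main result. Let $\mathcal R_n$ be the minimax expected absolute error for $\alpha$ over admissible problems, for the worst class $\mathcal A$ of VC dimension at most $D$.

**Theorem 5.** *Fix $\rho\ge2$ and $B\ge20$. Let $n\le m\le n^{O(1)}$ and $1\le K,d,D\le n^{o(1)}$.*

1. *If $2\le K=o(\log n)$, then $\mathcal R_n=n^{-1/4+o(1)}$.*
2. *If $K/\log n\to\infty$, then $\mathcal R_n=n^{-1/8+o(1)}$.*

*Algorithm 1, with the fit described above, attains both rates.*

*Proof.* For the upper bounds, apply (8) with $\eta=1/n$ and use $|\hat\alpha-\alpha|\le1$ on the failure event. Here $\varepsilon_m\le n^{-1/2+o(1)}$, and $64^K=n^{o(1)}$ in the first case.

For the lower bounds, append $d-1$ independent standard normal coordinates to the examples of Theorem 4. Use Statement 1 of that theorem in the first case. In the second, use Statement 2 with $S=K/(C\log(nm))\to\infty$. □

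## Conclusions and Future Work

Correcting the class prior for mixing bias does not require recovering the subpopulations. For Gaussian kernels, a good fit of the labeled density is enough, and the sample complexity is polynomial in the number of kernels and the dimension. Not knowing the kernels lowers the exponent of the rate from $1/2$ to $1/4$, and then to $1/8$ once $K$ passes $\log n$. It falls no further for any $K=n^{o(1)}$.

These results concern sample complexity. We give no running-time bound for fitting the mixture or for searching over anchor sets, and we report no experiments. We also do not claim that the factor $K^5$ is optimal. Theorem 4 shows that the shape of the kernels cannot be left entirely unknown, but other known shapes deserve study. Two further questions are the exact exponent when $K$ is a constant multiple of $\log n$, and the rate at which $f_1$ itself can be estimated.

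## Appendix

In Lemmas 1–3, $\mu$ is a signed measure with real masses $a_1,\dots,a_M$ at points $\theta_1,\dots,\theta_M\in\mathbb R^d$, and $\mu_t$ is the density of $\mu*N(0,tI)$. We write
$$R_y(\lambda)=\sum_ja_je^{-\lambda|y-\theta_j|^2}=(\pi/\lambda)^{d/2}\mu_{1/(2\lambda)}(y).$$

The proofs adapt known ideas. Lemma 1 is a multivariate relative of the Nikolskii-type inequalities of Borwein and Erdélyi (2006). It uses the principle that a low-rank matrix cannot be close to the identity (Alon 2009). Lemma 2 uses the comparison between total variation and trace distance familiar from quantum information. Lemma 3 is an extrapolation in the style of Turán (1984). De, Saks, and Tang (2016) obtained polynomial bounds for removing noise from sparse distributions on the Boolean cube.

**Lemma 1.** *For every $y$, $\ |R_y(1/2)|\le2M\|\mu_1\|_1$.*

*Proof.* Translate so that $y=0$, and let
$$F(x)=\frac{\mu_1(x)}{\varphi(x)}=\sum_ja_je^{-|\theta_j|^2/2}e^{\theta_j\cdot x}.$$
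Then $F(0)=R_0(1/2)$, and $\mathbb E|F(Z)|=\|\mu_1\|_1$ for $Z\sim N(0,I)$.

Draw $X_1,\dots,X_{2M}$ independently from $N(0,I/2)$. The matrix $G_{kl}=F(X_k-X_l)$ is a sum of $M$ matrices of rank at most one. Let $P$ be the orthogonal projection onto an $M$-dimensional subspace of its null space. For $k\ne l$ we have $P_{kl}^2\le P_{kk}-P_{kk}^2\le1/4$. The diagonal entries of $G$ all equal $F(0)$, and $\operatorname{tr}(GP)=0$. Hence
$$M|F(0)|=\Big|\sum_{k\ne l}G_{kl}P_{lk}\Big|\le\frac12\sum_{k\ne l}|F(X_k-X_l)|.$$
Each of the fewer than $4M^2$ differences is standard normal. Take expectations. □

**Lemma 2.** *$\|\mu_{1/2}\|_1^2\le2M^2\big(\sum_j|a_j|\big)\|\mu_1\|_1$.*

*Proof.* Let $\psi_j$ be the square root of the $N(\theta_j,I/2)$ density, so that $\langle\psi_i,\psi_j\rangle=e^{-|\theta_i-\theta_j|^2/4}$. The operator $\sum_ja_j\psi_j\otimes\psi_j$ is self-adjoint on the span of the $\psi_j$. It has at most $M$ orthonormal eigenfunctions $e_k$ there, with eigenvalues $t_k$. These functions are continuous, so
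$$\sum_ja_j\psi_j(x)\psi_j(x')=\sum_kt_ke_k(x)e_k(x')\qquad\text{for all }x,x'.$$
Setting $x'=x$ gives $\mu_{1/2}=\sum_kt_ke_k^2$. Therefore
$$\|\mu_{1/2}\|_1^2\le\Big(\sum_k|t_k|\Big)^2\le M\sum_kt_k^2=M\sum_{i,j}a_ia_j\langle\psi_i,\psi_j\rangle^2=M\sum_ia_iR_{\theta_i}(1/2).$$
Now apply Lemma 1. □

**Lemma 3.** *$\|\mu_{1/2}\|_1\le64^M\|\mu_1\|_1$.*

*Proof.* Directions orthogonal to all the $\theta_j$ integrate out of both norms, so we may assume $d\le M$. Fix $y$. Put
$$\lambda_k=\frac14+\frac k{4M},\qquad z_j=e^{-|y-\theta_j|^2/(4M)}\in(0,1],\qquad b_j=a_je^{-|y-\theta_j|^2/4}.$$
Then $R_y(\lambda_k)=\sum_jb_jz_j^k$ and $\lambda_{3M}=1$.

Interpolate $z^{3M}$ at $z_1,\dots,z_M$, counted with multiplicity, by a polynomial of degree less than $M$. In Newton's form, the divided difference of order $k$ lies in $[0,\binom{3M}k]$. The absolute coefficients of $\prod_{j\le k}(z-z_j)$ sum to at most $2^k$. So the absolute coefficients of the interpolant sum to at most $2^M2^{3M}=16^M$, and
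$$|R_y(1)|\le16^M\sum_{k=0}^{M-1}|R_y(\lambda_k)|.$$
Integrating over $y$ gives
$$\|\mu_{1/2}\|_1\le16^M\sum_{k=0}^{M-1}\lambda_k^{-d/2}\|\mu_{1/(2\lambda_k)}\|_1.$$
Here $\frac14\le\lambda_k\le\frac12$, and convolution with a density does not increase the $L^1$ norm. The right side is thus at most $16^MM2^d\|\mu_1\|_1\le64^M\|\mu_1\|_1$. □

**Lemma 4.** *Let $p_\pm$ be densities on $\mathbb R$, and let $v_\pm\ge0$ have masses $\alpha_\pm\in(0,1/3]$. Let $I$ be an interval and $A_\pm$ be sets such that $I\setminus(A_+\cup A_-)$ has positive measure, $v_+\ge v_-$ on $A_+\cap I$, and $v_-\ge v_+$ on $A_-\cap I$. Suppose that*
$$nH^2(p_+,p_-)\le\tfrac1{16},\qquad m\int_{I^c}|v_+-v_-|\le\tfrac14.$$
*Then there are densities $f_{0,\pm}$ vanishing on $A_\pm$ with the following property. In one of the two problems with labeled density $p_\pm$ and unlabeled density $f_\pm=v_\pm+(1-\alpha_\pm)f_{0,\pm}$, any given estimator has expected absolute error at least $|\alpha_+-\alpha_-|/4$.*

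*Proof.* Let $w$ be a density supported on $I\setminus(A_+\cup A_-)$, and put
$$f_\pm=\max(v_+,v_-)\mathbb 1_I+v_\pm\mathbb 1_{I^c}+b_\pm w,$$
where $b_\pm\ge1/3$ makes $f_\pm$ integrate to one. The function $f_\pm-v_\pm$ is nonnegative and vanishes on $A_\pm$. Normalizing it defines $f_{0,\pm}$.

We have $|b_+-b_-|\le\int_{I^c}|v_+-v_-|$, so the total variation distance between $f_+$ and $f_-$ is at most this integral. The laws of the unlabeled samples are thus within distance $1/4$. By the Hellinger bound, so are the laws of the labeled samples. The two-point method finishes the proof. □

**Lemma 5.** *Let $S\ge1$ and $\beta=S^2/(1+S^2)$. Let $q$ and $p$ be the $N(0,S^2)$ and $N(0,1+S^2)$ densities. For $0<\ell\le1$, $T\ge4$ and $|\xi|\le\pi/\ell$, define*
$$\Lambda_{\ell,\xi}(x)=\ell\sum_{\theta\in\ell\mathbb Z,\ |\theta|\le2T}q(\theta)e^{i\xi\theta}\varphi(x-\theta).$$
*Then $|\Lambda_{\ell,\xi}|\le2p$ everywhere, and for $|x|\le T$,*
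$$\Big|\frac{\Lambda_{\ell,\xi}(x)}{p(x)}-e^{-\beta\xi^2/2+i\beta\xi x}\Big|\le3e^{-\beta(2\pi/\ell-|\xi|)^2/2}+2e^{-T^2/4}.$$

*Proof.* We have $q(\theta)\varphi(x-\theta)=p(x)k_x(\theta)$, where $k_x$ is the $N(\beta x,\beta)$ density. With $\xi_j=\xi+2\pi j/\ell$, Poisson summation gives
$$\ell\sum_{\theta\in\ell\mathbb Z}k_x(\theta)e^{i\xi\theta}=\sum_{j\in\mathbb Z}e^{-\beta\xi_j^2/2+i\beta\xi_jx}.$$
Put $a=2\pi/\ell-|\xi|\ge\pi$. For $j\ne0$ we have $|\xi_j|\ge|j|a$. Since $\beta\ge1/2$, these terms total at most $3e^{-\beta a^2/2}$ in absolute value. The case $\xi=0$ also gives $|\Lambda_{\ell,\xi}|\le\Lambda_{\ell,0}\le2p$.

For $|x|\le T$, the omitted lattice points are at distance more than $T$ from $\beta x$. The density $k_x$ is monotone on each side of $\beta x$, so these points contribute at most
$$\Pr\big(|N(0,\beta)|>T-1\big)\le2e^{-(T-1)^2/2}\le2e^{-T^2/4}.\qquad\square$$
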